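# Limit Cycles of Coordinate Descent for Variance-Component Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cyclic coordinate descent (CD) with exact line searches is a natural way to fit a variance-component model. Mathur, Moka and Botev observed that standard convergence theory does not cover it, and introduced parameter-expanded alternatives. In this article, we show that the basic algorithm can actually fail. We construct two identifiable models whose objectives have compact sublevel sets and on which, from an open set of starting values, every line search has a unique solution and yet no limit point is stationary. The first has three variance components and eight observations. The second has a residual variance and six random effects of rank two. Both thresholds are sharp: under the same compactness assumption, failure is impossible with two components or with rank-one effects. Our infinite loops require transcendental data, but nearby rational data follow them for arbitrarily many sweeps and trigger the usual stopping rule at non-stationary points. Finally, we show that a closed-form rescaling after each update makes every limit point a coordinate-wise minimum, for any model with compact sublevel sets.

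**Keywords:** linear mixed models; maximum likelihood estimation; coordinate descent; non-convergence

## 1. Introduction

Variance-component models attribute the variability of a response to several independent sources [1]. Once the fixed effects have been projected out, the response $y\in\mathbb R^n$ is a centered normal vector with covariance

$$\Omega(\gamma)=\sum_{i=0}^m\gamma_iV_i,\qquad \gamma_i\ge0,$$

where $V_0=I$ and $V_1,\dots,V_m$ are known nonzero positive semi-definite matrices. The restricted maximum likelihood estimate minimizes

$$G(\gamma)=Q(\gamma)+\ln\det\Omega(\gamma),\qquad Q(\gamma)=y^\top\Omega(\gamma)^{-1}y. \tag{1}$$

We set $G=+\infty$ when $\Omega$ is singular.

Mathur, Moka and Botev [2] studied coordinate descent (CD) for this problem as a competitor to the MM algorithm [3]. The usual convergence theorems for CD assume a unique minimizer on each coordinate line [4,5]. Variance-component likelihoods can be multimodal [6], and Section 2.2 of [2] exhibits a line with two local minima. This was one motivation for their parameter-expanded algorithms, PX-CD and PXI-CD. It leaves open whether basic CD can fail, or merely needs a better proof.

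For general functions, Powell [7] showed that exact CD in three variables can approach a closed loop on which the gradient does not vanish. Grippo and Sciandrone [8] excluded non-stationary limit points for two blocks, and gave an extension under strict quasiconvexity. Bolte and Pauwels [9] constructed non-convergent runs on smooth convex functions. These counterexamples use functions built for the purpose, whereas the class (1) is rigid. Along every coordinate, $Q$ is convex and non-increasing, and $\ln\det\Omega$ is concave and increasing. The dependence of both on an overall scale is also fixed. We know of no earlier failing run within this class.

In this paper, we determine when failure first becomes possible, assuming throughout that $G$ has compact sublevel sets. It takes three components, and it takes random effects of rank two. Both of our examples attract an open set of starting values, which can be made to contain the vector $\mathbf 1$ used in [2]. They follow Powell's hexagonal itinerary. The work lies in realizing that itinerary with a likelihood, with global line searches and with an open basin.

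Section 2 describes ties between line minima and proves the positive results. Section 3 constructs the two examples and discusses rational data. Section 4 gives an inexpensive repair, and Section 5 concludes.

## 2. Basic Coordinate Descent

We study Algorithm 1 of [2], indexed here by single updates. Put $k_j=(j-1)\bmod(m+1)$. A *sweep* updates each of the coordinates $0,\dots,m$ once.

**Algorithm 1** Basic CD.

1. Choose $\gamma^{(0)}\in(0,\infty)^{m+1}$.
2. For $j=1,2,\dots$, obtain $\gamma^{(j)}$ from $\gamma^{(j-1)}$ by minimizing $G$ globally over the coordinate $\gamma_{k_j}\ge0$.

A point is a *coordinate-wise minimum* if it minimizes $G$ globally on each coordinate line through it. Such a point is *stationary*, meaning that $\partial_iG\ge0$ and $\gamma_i\partial_iG=0$ for all $i$.

We assume that the sublevel sets of $G$ are compact. As in [3], it suffices that

$$y\notin\sum_{i:\ V_i\text{ singular}}\operatorname{range}(V_i), \tag{2}$$

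where an empty sum is $\{0\}$. Indeed, let $t$ be the sum of the coordinates whose matrices are nonsingular. Under (2), there is $c>0$ with $Q\ge c/t$ and $\det\Omega\ge c\,t^{n-1}\|\gamma\|$. On a sublevel set, these inequalities bound $t$ below and $\|\gamma\|$ above. We call a model *regular* if (2) holds and the $V_i$ are linearly independent, so that $\gamma$ is identifiable.

Replacing $(y,V_i)$ by $(Ay,AV_iA^\top)$ with $A$ invertible adds a constant to $G$. Multiplying $V_i$ by a positive number only changes the unit of $\gamma_i$. We may therefore build examples with any positive definite $V_0$, and afterwards arrange that $V_0=I$ and that a chosen positive starting value is $\mathbf 1$.

### 2.1. Ties

The following facts are specific to (1). Part (c) is familiar from sparse Bayesian learning [10].

**Lemma 1.**

*(a) Every stationary point has $Q=n$.*

*(b) If two distinct points differ in only one coordinate and have the same finite value of $G$, then their values of $Q$ differ.*

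*(c) If $V_k$ has rank one, then $G$ has a unique minimizer on every line in direction $k$ on which it is somewhere finite.*

**Proof.** Part (a) follows from $\sum_i\gamma_i\partial_iG=n-Q$. Part (b) follows from $\partial_k\ln\det\Omega=\operatorname{tr}(\Omega^{-1}V_k)>0$.

For (c), write $V_k=zz^\top$ and move from a nonsingular $\Omega$ to $\Omega+tzz^\top$. By the Sherman–Morrison formula, the objective is a constant plus $\ln w+c/w$, where $w=1+tz^\top\Omega^{-1}z$ and $c\ge0$. This function decreases strictly for $w<c$ and increases strictly for $w>c$. □

The next observation is standard.

**Lemma 2.** *Suppose that $\gamma^{(j-1)}\to P$ and $\gamma^{(j)}\to P'$ along a subsequence with $k_j=k$. Then $P$ and $P'$ both minimize $G$ on their common line in direction $k$.*

**Proof.** The objective values decrease to a limit, so $G(P)=G(P')$. Let $P''$ be a point of the line with finite objective. Replacing coordinate $k$ of $\gamma^{(j-1)}$ by $P''_k$ gives a value of at least $G(\gamma^{(j)})$. Passing to the limit gives $G(P'')\ge G(P')$. □

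### 2.2. Convergence

The optimality assertion below follows the argument of [8]. Lemma 1 adds that the steps must vanish.

**Theorem 1** (Two Components or Rank One)**.** *Suppose that $G$ has compact sublevel sets, and that either $m=1$ or all of $V_1,\dots,V_m$ have rank one. Then every limit point of Algorithm 1 is a coordinate-wise minimum, and $\gamma^{(j)}-\gamma^{(j-1)}\to0$.*

**Proof.** Let $P$ be a limit point. Choose a subsequence on which $k_j$ is constant and $\gamma^{(j+i)}\to P_i$ for $|i|\le m+1$, with $P_0=P$.

If $m=1$, Lemma 2 makes $P$ optimal for the coordinate just updated and for the next one. These are all the coordinates. In the rank-one case, Lemmas 1(c) and 2 show that $P_i$ can change only at an update of $\gamma_0$. Thus it equals $P$ from one such update until the next, and Lemma 2 makes $P$ optimal in every coordinate.

In both cases, all limit points have $Q=n$. By Lemma 1(b), the points $P$ and $P'$ in Lemma 2 must coincide. □

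## 3. Limit Cycles

We now show that Theorem 1 extends neither to three components nor to rank two.

### 3.1. A Criterion for Attraction

A *tied loop* is a sequence $P_j\in(0,\infty)^{m+1}$, periodic with a period $p$ divisible by $m+1$, such that for every $j$:

- $P_{j-1}$ and $P_j$ agree outside coordinate $k=k_j$;
- the set of minimizers of $G$ on their line in direction $k$ is exactly $\{P_{j-1},P_j\}$;
- $\partial_{kk}G>0$ at these points.

Step $j$ is a *jump* if $P_j\ne P_{j-1}$. Let $L_j$ be the linear map that replaces entry $k=k_j$ of a vector $v$ by

$$-\sum_{i\ne k}\frac{\partial_{ki}G(P_j)}{\partial_{kk}G(P_j)}\,v_i,$$

and put $M=L_p\cdots L_1$.

**Lemma 3.** *Suppose that $M$ has an algebraically simple eigenvalue $\Lambda\in(0,1)$ that exceeds all other eigenvalues in modulus. Let $v^{(0)}$ be a corresponding eigenvector, and put $v^{(j)}=L_jv^{(j-1)}$. Suppose that at every jump*

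$$\nabla G(P_j)^\top v^{(j)}<\nabla G(P_{j-1})^\top v^{(j-1)}. \tag{3}$$

*Then there is a nonempty open set of starting values from which every line search has a unique, nondegenerate minimizer and $\gamma^{(j)}-P_j\to0$. The set can be chosen so that $\sup_j\|\gamma^{(j)}-P_j\|$ is arbitrarily small.*

**Proof.** Let $\gamma=P_{j-1}+w$ with $w$ small. By compactness, all minimizers on its line lie near $P_j$ or $P_{j-1}$. The implicit function theorem gives exactly one critical point $\Phi_j(\gamma)$ on the line near $P_j$. The map $\Phi_j$ is smooth, with derivative $L_j$ at $P_{j-1}$.

At a jump there is exactly one competing critical point $\Psi_j(\gamma)$, near $P_{j-1}$. Since $G(P_j)=G(P_{j-1})$ and $\partial_{k_j}G(P_{j-1})=0$,

$$G(\Phi_j(\gamma))-G(\Psi_j(\gamma))=\nabla G(P_j)^\top L_jw-\nabla G(P_{j-1})^\top w+O(\|w\|^2). \tag{4}$$

Whenever (4) is negative, $\Phi_j(\gamma)$ is the unique update.

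On the $M$-invariant complement of $v^{(0)}$, choose a norm with $\|Mz\|\le\Lambda'\|z\|$ for some $\Lambda'<\Lambda$. With $z$ ranging over this complement, define

$$\mathcal U=\{P_0+tv^{(0)}+z:\ 0<t<t_0,\ \|z\|<\tau t\}.$$

Start in $\mathcal U$ and apply $\Phi_1,\dots,\Phi_p$. If $\tau$ is small, (3) bounds the linear part of (4) at each jump by a fixed negative multiple of $t$. If $t_0$ is then small enough, (4) is negative at every jump, so these maps are the actual updates.

Their composition sends $(t,z)$ to $(\Lambda t,Mz)+O(t^2)$. For small $t_0$, it maps $\mathcal U$ into itself and multiplies $t$ by at most $(1+\Lambda)/2$. The assertions follow by induction. □

Both examples use a symmetric function $F(x_1,x_2,x_3)$ and numbers $0<\ell<h$ with the following property.

**(H1)** The global minimizers of $g(x)=F(x,\ell,h)$ on $[0,\infty)$ are exactly $\ell$ and $h$, and $g''>0$ at both.

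By symmetry, (H1) gives the tied loop

$$(h,\ell,h)\to(\ell,\ell,h)\to(\ell,h,h)\to(\ell,h,\ell)\to(h,h,\ell)\to(h,\ell,\ell)\to(h,\ell,h). \tag{5}$$

At each vertex, the partial derivatives in the two equal coordinates vanish. The remaining derivative is

$$a=\partial_1F(h,\ell,\ell)\qquad\text{or}\qquad b=\partial_1F(\ell,h,h).$$

Upward and downward steps alternate. Let $u$ be the deviation from $h$ left by an upward step, and $d$ the deviation from $\ell$ left by the following downward step. To first order, the next two deviations are

$$u'=-\frac{u\,\partial_{13}F+d\,\partial_{12}F}{\partial_{11}F}\bigg|_{(h,\ell,h)},\qquad d'=-\frac{u'\,\partial_{13}F+d\,\partial_{12}F}{\partial_{11}F}\bigg|_{(\ell,\ell,h)}. \tag{6}$$

Let $K$ be the matrix of the map $(u,d)\mapsto(u',d')$. Our second requirement is the following.

**(H2)** The eigenvalues of $K$ satisfy $|\lambda'|<\lambda<1$, and an eigenvector $(u,d)$ for $\lambda$ satisfies $au>bd>\lambda au$.

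Under (H1) and (H2), Lemma 3 applies to (5). To see this, note that six linearized steps from $(\ell,h,\ell)$ discard the first deviation and apply $K^3$ to the other two. Cyclically permuting the factors preserves the characteristic polynomial, so $M$ has eigenvalues $\lambda^3,(\lambda')^3,0$.

At $(h,\ell,h)$, the leading eigenvector is $(u,d,\lambda u)$. The quantities in (3) are then

$$bd,\quad \lambda au,\quad \lambda bd,\quad \lambda^2au,\quad\dots,$$

which decrease strictly. Moreover, (H2) forces $au>0$ and $bd>0$. Hence no vertex is stationary.

### 3.2. Three Components

**Theorem 2** (Three Components)**.** *There is a regular model with $m=2$, $n=8$ and diagonal positive definite matrices with the following property. From every starting value in a neighborhood of $\mathbf 1$, each line search of Algorithm 1 has a unique solution, the iterates have exactly six limit points, and none of these is stationary.*

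*Given any $\Delta>0$, the model can be chosen so that, at three of the limit points, doubling one coordinate lowers $G$ by more than $\Delta$.*

**Proof.** Write $(x_1,x_2,x_3)$ for $(\gamma_0,\gamma_1,\gamma_2)$. Let $\varepsilon$ be small and let $\delta\in[e^{-3/\varepsilon},e^{-2/\varepsilon}]$. All limits below are as $\varepsilon\to0$, uniformly in such $\delta$. Define

$$T=x_1+x_2+x_3,\qquad A_i=x_i+\delta(T-x_i),\qquad B_i=\varepsilon x_i+(T-x_i).$$

Take $\Omega=\operatorname{diag}(A_1,A_2,A_3,B_1,B_2,B_3,T,T)$, and let the squared entries of $y$ be $(\delta\sigma,\delta\sigma,\delta\sigma,s,s,s,r/2,r/2)$. The objective is the symmetric function

$$F=\sum_{i=1}^3\Big(\ln A_i+\frac{\delta\sigma}{A_i}\Big)+U,\qquad U=\sum_{i=1}^3\Big(\ln B_i+\frac{s}{B_i}\Big)+2\ln T+\frac rT.$$

The $A_i$ terms create the low minimum. The $B_i$ terms penalize two coordinates being low at once, and the $T$ terms let us adjust $\lambda$.

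We take $\ell=\delta$ and $h=1$. On the line $(x,\delta,1)$,

$$A_1=x+\delta+\delta^2,\qquad A_2=\delta(x+2),\qquad A_3=1+\delta x+\delta^2,$$

$$B_1=1+\delta+\varepsilon x,\qquad B_2=x+1+\varepsilon\delta,\qquad B_3=x+\delta+\varepsilon,\qquad T=x+1+\delta.$$

*Step 1: choice of the data.* Determine $(\sigma,s,r)$ from the linear equations

$$\delta g'(\delta)=0,\qquad g'(1)=0,\qquad \partial_{13}U(1,\delta,1)=-\varepsilon^2. \tag{7}$$

Their coefficients converge to those of the nonsingular system

$$\frac12-\frac\sigma4=0,\qquad \frac{23}6-\frac\sigma9-s-\frac{s+r}4=0,\qquad \frac{s+r-3}4=0.$$

Thus (7) has a unique solution, which is continuous in $\delta$ and satisfies

$$(\sigma,s,r)\to(2,\ 103/36,\ 5/36).$$

These numbers are positive, so $y$ is real and nonzero. The forms $A_1,A_2,A_3$ are linearly independent, so the model is regular.

Only the $A_1$ and $B_3$ terms vary by more than $O(1)$ on $[0,1]$. Consequently,

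$$g(1)-g(\delta)=\ln(1/\delta)-s/\varepsilon+O(\ln(1/\varepsilon)).$$

Since $2<103/36<3$, this difference has opposite signs at the two ends of the interval allowed for $\delta$. We fix $\delta$ so that $g(1)=g(\delta)$.

*Step 2: verification of (H1).* We divide the half-line into five parts.

1. On $[0,2\delta]$, put $x=\delta t$. Then $\delta g'(\delta t)\to(t-1)/(t+1)^2$ in $C^1[0,2]$. The limit has derivative $(3-t)/(t+1)^3>0$. Hence $\delta$ is the only critical point here, and $g''(\delta)>0$.

2. On $[2\delta,\varepsilon^3]$, the $A_1$ term contributes at least $1/(8x)\ge\varepsilon^{-3}/8$ to $g'$. The other terms contribute $O(\varepsilon^{-2})$, so $g'>0$.

3. For $\varepsilon^3\le x\le1$, we have $A_1\ge x$ and $x\le B_3\le3x^{1/3}$. Therefore
$$g(x)-g(1)\ge2\ln x+\tfrac23x^{-1/3}-C$$
for an absolute constant $C$. This is positive on $[\varepsilon^3,x_*]$, for some fixed $x_*\in(0,1)$.

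4. On $[x_*,3]$, we have convergence in $C^1$:
$$x^2g'(x)\to2x-\frac{103}{36}+\frac{3x^3}{(1+x)^2}+\frac{x^3}{(2+x)^2}.$$
The limit has a positive derivative. Hence $1$ is the only critical point here, and $g''(1)$ tends to a positive constant.

5. On $[3,\infty)$, only the $B_1$ term can have a negative derivative. That derivative is at least $-2\varepsilon/(1+\varepsilon x)^2\ge-1/(2x)$. The derivative of the $A_1$ term exceeds $1/(2x)$, so $g'>0$.

This proves (H1).

*Step 3: verification of (H2).* Measure deviations of low coordinates in units of $\delta$. This conjugates $K$ and replaces $b$ by $\delta b$. The next two statements hold up to errors $O(\sqrt\delta)$, which are smaller than every power of $\varepsilon$.

- At $(1,\delta,1)$, the $A_2$ term contributes $\varphi=2\sigma/27-1/9$ to both $\partial_{13}F$ and $\delta\,\partial_{12}F$. The only other contribution to either is $\partial_{13}U=-\varepsilon^2$.
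- At $(\delta,\delta,1)$, the $A_1$ term contributes the same amount, $1/4+o(1)$, to both $\delta^2\partial_{11}F$ and $\delta\,\partial_{13}F$. No other term contributes, and $\delta^2\partial_{12}F$ vanishes.

Substitution in (6) gives

$$K=-\frac1{g''(1)}\begin{pmatrix}\varphi-\varepsilon^2&\varphi\\-\varphi+\varepsilon^2&-\varphi\end{pmatrix}+O(\sqrt\delta).$$

Its trace is $\varepsilon^2/g''(1)+O(\sqrt\delta)$, and its determinant is $O(\sqrt\delta)$. Hence $\lambda\sim\varepsilon^2/g''(1)$ and $\lambda'=o(\lambda)$. The two rows of $K$ sum to $O(\sqrt\delta)$, so the leading eigenvector may be taken to be $(u,d)=(-1+o(1),1)$.

Direct differentiation gives $a=-s/\varepsilon+O(1)$ and $\delta b\to1/9$. The three quantities in (H2) are therefore

$$\frac{s+o(1)}{\varepsilon},\qquad \frac19+o(1),\qquad O(\varepsilon).$$

They decrease strictly for small $\varepsilon$. Lemma 3 and the normalization in Section 2 give the first assertion.

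Finally, passing from $(\delta,\delta,1)$ to $(\delta,\delta,2)$ lowers $s/B_3$ by $s/(2\varepsilon)+o(1)$. No other part of $Q$ increases, and $\ln\det\Omega$ increases by at most $8\ln2$. Taking $\varepsilon$ small and using symmetry gives the second assertion. □

Because $F$ is symmetric, every fixed ordering of the three coordinates fails on this model from some open set of starting values.

### 3.3. Random Effects of Rank Two

The previous example has full-rank matrices. We next consider a linear mixed model with $V_i=Z_iZ_i^\top$, where each $Z_i$ has two columns. We first build a loop with the residual variance held fixed. We then run two copies out of phase, so that the residual variance meets the same line search at every visit.

**Theorem 3** (Rank Two)**.** *There is a regular model with $V_0=I$, $m=6$ and $\operatorname{rank}V_i=2$ for $1\le i\le6$ with the following property. From every starting value in a neighborhood of $\mathbf 1$, each line search of Algorithm 1 has a unique solution, and no limit point of the iterates is stationary.*

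**Proof.** *Step 1: one effect with two tied minima.* We use a variant of the bimodal function in Figure 1 of [2]. For $\theta\ge0$, let

$$\psi(t,x)=\ln(t+x)+\frac2{t+x}+\ln\Big(t+\frac x{100}\Big)+\frac\theta{t+x/100},$$

and write $\psi(x)=\psi(1,x)$. Then

$$\psi'(x)=\frac{x-1}{(x+1)^2}+\frac{x+100-100\theta}{(x+100)^2}.$$

Zero is never a minimizer, because $\psi'(0)<0$. Neither is $9$. Indeed, $\psi'(9)=0$ implies $100\theta/109^2<0.09$, and hence $\psi''(9)<-0.006+0.18/109<0$.

All minimizers lie below $9$ when $\theta=0$, and above $9$ when $\theta$ is large. The set of $\theta$ admitting a global minimizer in $[0,9]$ is closed, as is the corresponding set for $[9,\infty)$. By connectedness, the two sets intersect. We thus obtain $\theta_0>0$ with global minimizers $0<\ell_0<9<h_0$.

The numerator of $\psi'$ is cubic and has a third root between these minimizers. All three roots are therefore simple, and

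$$\kappa_\ell:=\psi''(\ell_0)>0,\qquad \kappa_h:=\psi''(h_0)>0.$$

Also, $\psi'(h_0)=0$ gives $100\theta_0>h_0+100$. It follows that

$$\zeta:=\partial_t\partial_x\psi(1,\ell_0)=\kappa_\ell+99\,\frac{200\theta_0-\ell_0-100}{(\ell_0+100)^3}>0. \tag{8}$$

*Step 2: three weakly coupled effects.* Let $C$ be a symmetric $2\times2$ matrix, to be chosen below. Let $\Gamma$ be the $6\times6$ matrix with diagonal blocks $\operatorname{diag}(1,1/100)$ and off-diagonal blocks $\eta C/2$. It is positive definite for small $\eta$. Put

$$q=(\sqrt2,\ \sqrt\theta/10)^\top,\qquad \mathbf q=(q;q;q),\qquad Z=\Gamma^{1/2},\qquad y_*=\Gamma^{-1/2}\mathbf q.$$

With $X=\operatorname{diag}(x_1I_2,x_2I_2,x_3I_2)$, let $F(t;x)$ be the objective for response $y_*$ and covariance $tI+ZXZ^\top$. It is symmetric in $x_1,x_2,x_3$, and equals $\sum_i\psi(t,x_i)$ when $\eta=0$.

By the Woodbury identity,

$$F(1;x)=\|y_*\|^2+\ln\det(I+X\Gamma)-\mathbf q^\top(X^{-1}+\Gamma)^{-1}\mathbf q.$$

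The log-determinant has no first-order term in $\eta$. Hence

$$F(1;x)=\mathrm{const}+\sum_i\psi(x_i)+\eta\sum_{i<j}\beta(x_i)^\top C\beta(x_j)+O(\eta^2), \tag{9}$$

where

$$\beta(x)=\Big(\frac{q_1x}{1+x},\ \frac{q_2x}{1+x/100}\Big)^\top.$$

The expansion is locally uniform in $(x,\theta)$ and may be differentiated.

For $g(x)=F(1;x,\ell,h)$, consider the equations $g'(\ell)=g'(h)=0$ and $g(h)-g(\ell)=0$ in the unknowns $(\ell,h,\theta)$. At $\eta=0$ and $(\ell_0,h_0,\theta_0)$, their Jacobian is triangular, with diagonal entries

$$\kappa_\ell,\qquad \kappa_h,\qquad (1+h_0/100)^{-1}-(1+\ell_0/100)^{-1}\ne0.$$

They therefore have a solution $(\ell,h,\theta)=(\ell_0,h_0,\theta_0)+O(\eta)$, with $g''>0$ at both $\ell$ and $h$.

Since the effect has rank two, simultaneous diagonalization expresses $g$ as a constant plus two terms of the form $\ln(1+c_1x)+c_2/(1+c_1x)$. Thus $g$ has at most three critical points, and the third lies between $\ell$ and $h$. This proves (H1).

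We now choose $C$. Evaluate $\beta$ at $\theta_0$. The entries of $\beta'$ are positive and their ratio is strictly monotone. Therefore $\beta_\ell=\beta'(\ell_0)$ and $\beta_h=\beta'(h_0)$ are linearly independent, and integration gives

$$\beta(h_0)-\beta(\ell_0)=\mu\beta_\ell+\nu\beta_h,\qquad \mu,\nu>0.$$

Take $c>0$ small enough that

$$0<\nu-c\mu<\frac{\mu\kappa_\ell}{c\kappa_h}, \tag{10}$$

and define $C$ by

$$\beta_h^\top C\beta_h=0,\qquad \beta_\ell^\top C\beta_h=1,\qquad \beta_\ell^\top C\beta_\ell=-c.$$

Subtract $g'(h)=0$ from the definition of $a$, and $g'(\ell)=0$ from that of $b$. Equations (6) and (9) then give, as $\eta\downarrow0$,

$$\frac a\eta\to-\mu,\qquad \frac b\eta\to\nu-c\mu,\qquad \frac K\eta\to\begin{pmatrix}0&-1/\kappa_h\\0&c/\kappa_\ell\end{pmatrix}. \tag{11}$$

Thus $\lambda\sim\eta c/\kappa_\ell$ and $\lambda'=o(\lambda)$. The leading eigenvector is $(u,1)$, with $u\to-\kappa_\ell/(c\kappa_h)$. By (10), condition (H2) holds for small $\eta>0$.

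*Step 3: the residual variance.* Take two copies of the model in Step 2, together with $N$ observations on which no random effect acts. Put

$$f(t)=F(t;h,\ell,h)+F(t;\ell,h,\ell),$$

and give the extra observations the sum of squares $N+f'(1)$. For large $N$ this is positive, and the model is regular. Its objective is

$$G=F(\gamma_0;\gamma_1,\gamma_2,\gamma_3)+F(\gamma_0;\gamma_4,\gamma_5,\gamma_6)+N\ln\gamma_0+\frac{N+f'(1)}{\gamma_0}.$$

Start from $P_0=(1;h,\ell,h;\ell,h,\ell)$. The objective on its $\gamma_0$-line is $\chi(t)+N(\ln t+1/t)$, where $\chi(t)=f(t)+f'(1)/t$. We have $\chi'(1)=0$, while $\chi=O(1/t)$ near zero and $\chi=O(\ln t)$ near infinity. Hence

$$\frac{\chi(t)-\chi(1)}{\ln t+1/t-1}$$

is bounded. For large $N$, the unique minimizer on this line is $t=1$, and the second derivative there is $H=N+O(1)$.

Let each copy follow (5). One sweep exchanges the states of the two copies and leaves the $\gamma_0$-line function unchanged. We obtain a tied loop of two sweeps. Its gradients $\nabla G(P_j)$ are nonzero and do not depend on $N$.

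*Step 4: attraction.* Without the residual variance, the two copies have the same leading multiplier. We must check that their coupling selects the mode in which both satisfy (3).

With $\gamma_0$ held fixed, let $S$ and $S'$ be the linearized sweeps of one copy from $(h,\ell,h)$ and $(\ell,h,\ell)$, respectively. Put

$$e=(u,1,\lambda u),\qquad e'=(1,\lambda u,\lambda).$$

Then $Se=\lambda e'$ and $S'e'=\lambda^2e$.

Linearize one sweep of the full model and then exchange the copies. The incoming deviation of $\gamma_0$ is overwritten and contributes only a zero eigenvalue. On the other six deviations, the map is

$$R_N=R_\infty-H^{-1}\mathbf w\mathbf p^\top,\qquad R_\infty=\begin{pmatrix}0&S'\\S&0\end{pmatrix}.$$

Here $\mathbf p=(\partial_{0i}G(P_0))_{i=1}^6$, and $\mathbf w$ is the response of the six outputs to a unit deviation of the updated $\gamma_0$. Neither depends on $N$. Updates in different copies commute when $\gamma_0$ is fixed. Hence the nonzero eigenvalues of $M$ are those of $R_N^2$.

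The eigenvalues of $R_\infty$ of largest modulus are $\pm\lambda^{3/2}$, and both are simple. Let $\rho_\pm$ be their continuations to $R_N$, which are real. First-order perturbation gives

$$\rho_++\rho_-=-H^{-1}\mathbf p^\top\operatorname{diag}(\Pi,\Pi')\,\mathbf w+O(N^{-2}), \tag{12}$$

where $\Pi$ and $\Pi'$ are the spectral projectors of $S'S$ and $SS'$ for $\lambda^3$.

To find the sign of (12), let $\omega$ be the left eigenfunctional of $K$ for $\lambda$, normalized by $\omega(u,1)=1$. By (11), its coefficients tend to $(0,1)$ as $\eta\downarrow0$. A consecutive pair of upward and downward deviations evolves by $K^3$ over two sweeps. Therefore

$$\Pi v=\lambda^{-1}\omega\big(v_3,(Sv)_1\big)\,e,\qquad \Pi'v=\lambda^{-1}\omega(v_2,v_3)\,e'.$$

Since $S=O(\eta)$, we obtain $\lambda\Pi\to0$ and $\lambda\Pi'v\to(v_3,0,0)$. The vectors $\mathbf p$ and $\mathbf w$ stay bounded. The fourth input and the sixth output are both low coordinates, so (8) gives $\mathbf p_4\to\zeta$ and $\mathbf w_6\to-\zeta/\kappa_\ell$. Thus

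$$-\lambda\,\mathbf p^\top\operatorname{diag}(\Pi,\Pi')\,\mathbf w\to\zeta^2/\kappa_\ell>0.$$

Fix a sufficiently small $\eta>0$, and then take $N$ large. By (12), $\rho_+>|\rho_-|$. Hence $\Lambda=\rho_+^2\in(0,1)$ is a simple, strictly dominant eigenvalue of $M$.

As $N\to\infty$, a corresponding eigenvector tends to $(0;e;\lambda^{-1/2}e')$. In this limit, the deviation of $\gamma_0$ stays zero, and each copy carries a positive multiple of the mode in (H2). A jump changes the contribution of only one copy to (3), so all these inequalities hold strictly in the limit. They therefore hold for large $N$. Lemma 3 and the normalization in Section 2 complete the proof. □

### 3.4. Rational Data and Stopping Rules

Both examples depend on exact ties, and such ties have an arithmetic obstruction. We use the Hermite–Lindemann theorem [11]: if $z\ne0$ is algebraic, then $e^z$ is transcendental. Transcendence theory has previously been applied to Gaussian mixture likelihoods [12].

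**Proposition 1.** *Suppose that $G$ has compact sublevel sets and that the entries of $y,V_0,\dots,V_m$ are algebraic. Then each coordinate line through an algebraic point with finite objective has a unique minimizer. In particular, no loop containing a jump satisfies the hypotheses of Lemma 3.*

**Proof.** On such a line, the derivative of $G$ is a nonzero rational function with algebraic coefficients. Each minimizer is zero or a root of this function, and is therefore algebraic. Two distinct minimizers $P,P'$ would satisfy

$$\frac{\det\Omega(P')}{\det\Omega(P)}=\exp\big(Q(P)-Q(P')\big).$$

The left side is algebraic. The exponent is algebraic and, by Lemma 1(b), nonzero. This is a contradiction.

A loop in Lemma 3 solves the rational equations $\partial_{k_j}G(P_j)=0$, together with the linear equations linking consecutive vertices. It is an isolated solution, because $1$ is not an eigenvalue of $M$. An isolated real solution of such a system with algebraic coefficients is algebraic. The first assertion then excludes a jump. □

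Our infinite loops thus require transcendental data. Their finite-time consequences do not.

**Corollary 1.** *Fix a model constructed in Theorem 2 or 3, and write $V_i=Z_iZ_i^\top$ with $Z_i$ of full column rank. There is $c>0$ with the following property. For every $J$ and every tolerance $\xi>0$, there is a neighborhood of $(y,Z_1,\dots,Z_m)$ in which Algorithm 1, started from $\mathbf 1$, has $\|\nabla G\|\ge c$ both*

1. *throughout its first $J$ sweeps, and*
2. *up to the end of the first sweep that lowers $G$ by less than $\xi$.*

**Proof.** By the last assertion of Lemma 3, the starting value normalized to $\mathbf 1$ can be chosen so that the entire unperturbed run has $\|\nabla G\|\ge2c$. Choose $J'\ge J$ so that its sweep $J'$ lowers $G$ by less than $\xi/2$.

Under small changes of the data, the compactness bounds following (2) hold uniformly. Each line search in the first $J'$ sweeps has a unique nondegenerate interior minimizer, which therefore persists and varies continuously. Both assertions follow. □

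These neighborhoods contain rational data and, for the fixed design, a set of responses of positive Gaussian probability. On them, a stopping rule based on the change in the likelihood, such as that in Section 4 of [2], accepts a non-stationary point. The neighborhood may shrink with the tolerance, but the gradient bound $c$ does not.

## 4. Rescaled Coordinate Descent

Lemma 1(b) suggests a repair: two tied points on a coordinate line cannot both satisfy $Q=n$. This identity can be enforced by optimizing an overall scale. The operation is classical, and is in the spirit of parameter expansion for EM [13].

**Algorithm 2** Rescaled CD.

1. Choose $\gamma^{(0)}\in(0,\infty)^{m+1}$.
2. For $j=1,2,\dots$:
   - obtain $\bar\gamma^{(j)}$ from $\gamma^{(j-1)}$ by minimizing $G$ globally over $\gamma_{k_j}\ge0$;
   - set $t_j=Q(\bar\gamma^{(j)})/n$ and $\gamma^{(j)}=t_j\bar\gamma^{(j)}$.

The line search already supplies $Q(\bar\gamma^{(j)})$, so no further factorization or linear solve is needed.

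**Theorem 4** (Rescaled CD Limit Points)**.** *Suppose that $G$ has compact sublevel sets. For any number of components and any ranks, every limit point of Algorithm 2 is a coordinate-wise minimum of $G$, and $\gamma^{(j)}-\gamma^{(j-1)}\to0$.*

**Proof.** Compactness implies $y\ne0$, so $t_j>0$. Since

$$G(t\gamma)=Q(\gamma)/t+n\ln t+\ln\det\Omega(\gamma),$$

the $j$th rescaling lowers $G$ by $n(t_j-1-\ln t_j)$. These decreases are summable, so $t_j\to1$. Thus $\gamma^{(j)}-\bar\gamma^{(j)}\to0$, and the proof of Lemma 2 applies to Algorithm 2.

Every rescaled iterate has $Q=n$, and so does every limit point. By Lemma 1(b), the points $P$ and $P'$ in Lemma 2 coincide. Hence the steps tend to zero. Any limit point is then also the limit of the following $m+1$ iterates, and Lemma 2 makes it optimal in every coordinate. □

## 5. Conclusions

The difficulty identified in [2] is a real failure of basic CD. For models with compact sublevel sets, three is the smallest number of components at which it occurs, and two is the smallest rank bound on the random effects. In both cases, it can occur from an open set of starting values, without any tie in the line searches actually performed. A guarantee covering all such models therefore requires a change to the algorithm, and one scalar rescaling after each update is enough.

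Two questions remain. Proposition 1 excludes our type of loop for algebraic data, but does not exclude degenerate or non-periodic failures. We do not know whether basic CD has stationary limit points for all algebraic data, or for almost every response. Also, Theorem 4 concerns limit points, and does not establish convergence of the whole sequence when coordinate-wise minima are not isolated.
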